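# Monotropic Programming: The Limits of Descent by Fixed Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's fortified algorithm minimizes a separable convex function over a subspace of $R^n$. It uses a test to choose among finitely many elementary directions, and it can halve the objective gap in $n$ steps whatever the costs. We ask what remains if the test is dropped and all these directions are searched in a fixed cyclic order. The guarantee on the gap is lost: for one order on one network with eight arcs, suitable linear costs keep the gap almost unchanged for any prescribed number of sweeps. A guarantee on distance survives. If an optimal solution exists and each line search stops at the nearest minimizer, the iterates converge geometrically to an optimal solution, with constants that depend only on the subspace. No smoothness or strict convexity is needed. For unfavorable orders, however, halving the distance can take exponentially many sweeps on three-node networks, and arbitrarily many on subspaces of $R^4$.

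## 1. INTRODUCTION

A descent method can work to find a good direction, or it can run through a prepared list of directions and accept whatever each one yields. For a general nondifferentiable convex function no finite list is adequate. Monotropic programming is an exception. It concerns the problem

$$\text{minimize } F(x)=\sum_{j=1}^n f_j(x_j)\ \text{ over } x\in\mathcal C, \tag{P}$$

where $\mathcal C$ is a subspace of $R^n$ and each $f_j$ is a closed proper convex function on $R$. A point of $\mathcal C$ is *feasible* if $F$ is finite there. We assume throughout that the optimal set $X^*$ is nonempty. All norms are $\ell_1$ norms, and we write

$$\Delta(x)=F(x)-\min(\mathrm P),\qquad d(x)=\operatorname{dist}(x,X^*).$$

An *elementary vector* of $\mathcal C$ is a nonzero vector in $\mathcal C$ of minimal support. Up to scalar multiples there are finitely many, and these are the *elementary directions*. When $\mathcal C$ is the circulation space of a network, they correspond to the cycles of the underlying undirected graph.

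Rockafellar [10] proved that from any feasible $x$, some elementary direction lowers $F$ by at least $\Delta(x)/n$. His fortified algorithm finds good directions by testing a system of $\varepsilon$-subgradient intervals. With $\varepsilon=\Delta(x^0)/(2n)$, it halves the gap within $n$ steps. Nothing about the $f_j$ enters this bound. Since the list of directions is also independent of the $f_j$, one may ask whether the test is needed at all.

By a *search* along $z$ from a feasible $x$, we mean the passage to the minimizer of $F$ on $x+Rz$ that is nearest to $x$. (It exists; see §3.) If a search moves at all, $F$ decreases strictly along the segment traversed. A *sweep* consists of one search along each elementary direction, in a given order.

In §2 we show that sweeps do not inherit the guarantee on $\Delta$, even if its constant is allowed to depend on the subspace and the order. In §3 and §4 we show that they do have a guarantee in terms of $d$, valid for all convex costs at once. Together these results give, for Lipschitz costs, the exact order of the worst-case number of sweeps as a function of the numerical data. Further examples in §2 show that the constants in the second guarantee cannot be polynomial in $n$ for networks, and cannot be bounded in terms of $n$ in general.

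The closest earlier results concern relaxation and coordinate descent. Tseng and Bertsekas [12] proved convergence of dual relaxation for strictly convex separable costs. Luo and Tseng [7] obtained a geometric rate for cyclic coordinate descent under smoothness and curvature assumptions, with a ratio depending on the costs. For general smooth convex functions, the iterates of exact cyclic minimization need not converge, as Bolte and Pauwels [3] showed. The polynomial bounds of Karzanov and McCormick [6] for unimodular subspaces rely, like those of [10], on selecting the direction.

On the negative side, Sun and Ye [11] found a polynomial separation between cyclic and random coordinate descent for quadratics. Avis and Friedmann [1] gave an exponential lower bound for a round-robin simplex rule, which examines only edges at the current vertex. In our examples every elementary direction is searched in every sweep. The separation from random choice is unbounded on a single network, since by [10] a uniformly random direction lowers the expected gap by a factor independent of the costs.

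## 2. SWEEPS THAT STALL

Our first two examples are circulation problems on three nodes $s,a,b$. Flows are nonnegative, and arc $j$ has a linear cost $c_jx_j$ with $c_j\ge0$. A search sends as much flow as possible around a cycle in the orientation of negative cost. If the cycle has cost zero, it does nothing.

Only the searches that do something need to be specified.

**Proposition 1.** *Suppose that a list of distinct cycles is searched repeatedly. Suppose also that for each arc of positive cost, there is a position in the list at which that arc is empty on every pass considered. Then the list can be extended to an ordering of all the cycles so that, during these passes, none of the added searches moves.*

*Proof.* A cycle of cost zero may be inserted anywhere. Any other cycle, oriented so that its cost is negative, reduces the flow in some arc of positive cost. Insert it at a position where that arc is empty. ∎

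To *replace* one directed path by another with the same ends will mean to search the cycle that they form. The second path will always be the cheaper one.

**Theorem 1.** *There are a network with three nodes and eight arcs, and an ordering of its elementary directions, with the following property. For every integer $K\ge1$ and every $\eta\in(0,1)$, there are nonnegative integer costs and a nonoptimal integer circulation $x^0\ge0$ such that, after $K$ sweeps, the gap still exceeds $(1-\eta)\Delta(x^0)$. Moreover, if $\lambda$ is the largest cost coefficient, then*

$$\lambda\, d(x^0)/\Delta(x^0)\le 4^{K+2}. \tag{2.1}$$

*Proof.* The arcs are as follows, where $H\ge10$ is an integer.

| arc | $e$ | $e'$ | $p$ | $q$ | $q'$ | $\alpha$ | $\beta$ | $r$ |
|---|---|---|---|---|---|---|---|---|
| ends | $s\to a$ | $s\to b$ | $s\to a$ | $s\to b$ | $s\to b$ | $a\to b$ | $b\to a$ | $a\to s$ |
| cost | $H+2$ | $H+3$ | 2 | 3 | 3 | 2 | 0 | 0 |

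The only optimal solution is $0$. Let $S(A,B)$ be the circulation with

$$x_e=1,\quad x_p=B-1,\quad x_r=B,\quad x_\alpha=x_\beta=A,$$

and no other flow. Its cost is $H+2(A+B)$, and its norm is $2(A+B)$.

Suppose that $A,B$ are integers with $B<A<2B$. Starting from $S(A,B)$, make the following six searches. Their cycles are distinct, and each has cost $-1$.

| replace | by | amount moved | arc emptied |
|---|---|---|---|
| $(e,\alpha)$ | $e'$ | $1$ | $e$ |
| $(e',\beta)$ | $e$ | $1$ | $e'$ |
| $(p,\alpha)$ | $q$ | $B-1$ | $p$ |
| $(q,\beta)$ | $p$ | $B-1$ | $q$ |
| $(p,\alpha)$ | $q'$ | $A-B$ | $\alpha$ |
| $(r,q')$ | $\alpha$ | $A-B$ | $q'$ |

The result is $S(A-B,\,2B-A)$. Every arc of positive cost appears in the last column, so Proposition 1 extends the list to a sweep with the same effect. The sign of the cost of each cycle is the same for all $H\ge10$, so one ordering serves for all $H$.

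Let $\phi_1=\phi_2=1,\ \phi_3=2,\dots$ be the Fibonacci numbers. For $i\ge1$, a sweep takes $S(\phi_{2i+3},\phi_{2i+2})$ to $S(\phi_{2i+1},\phi_{2i})$. Start from $x^0=S(\phi_{2K+3},\phi_{2K+2})$. The initial gap is $H+2\phi_{2K+4}$, and after $K$ sweeps the gap is $H+6$. A large $H$ gives the first assertion.

Finally, $\lambda=H+3\le\Delta(x^0)$ and $d(x^0)=2\phi_{2K+4}\le4^{K+2}$, which gives (2.1). ∎

The last four searches carry out the Euclidean algorithm, a device familiar from nonterminating examples for the Ford–Fulkerson method [2], [13]. Here it maintains a large, cheap flow on $\alpha$ and $\beta$. That flow pays for moving one expensive unit back and forth between $e$ and $e'$. Whenever a cycle that could remove the unit from one of these arcs is searched, the unit is on the other.

In this example $d$ decreases geometrically while $\Delta$ hardly changes. The next theorem shows how slowly both can decrease when the subspace is allowed to vary.

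**Theorem 2.**

(a) *For every even $m\ge2$, there are a linear circulation problem on three nodes and $n=3m+7$ arcs with $X^*=\{0\}$, an ordering of its elementary directions, and a feasible $x^0\neq0$, such that $k$ sweeps lead to*

$$(1-k/t)\,x^0\qquad\text{for } 0\le k\le t=(2^m-1)/3 .$$

*Thus at least $2^{(n-16)/3}$ sweeps are needed to halve either $\Delta$ or $d$.*

(b) *For $\frac12\le\theta<1$, let*

$$\mathcal C_\theta=\{(\xi,\ \zeta,\ \theta\xi+\zeta,\ \xi-\theta\zeta):\ \xi,\zeta\in R\},\qquad F(x)=|x_1|+|x_2|.$$

*There are an ordering of the four elementary directions and a point $x^0\ne0$ such that $k$ sweeps lead to $(-\theta^2)^kx^0$ for every $k$.*

*Proof.* (a) For $i=0,\dots,m$, take a directed triangle $T_i$ whose arcs each cost $2\cdot3^{m-i}$. Orient it as $s\to a\to b\to s$ for even $i$, and oppositely for odd $i$. The arc $s\to a$ of $T_0$ has capacity 1, and there are no other upper bounds. Let $\alpha$ denote the arc $a\to b$ of $T_m$. Add four arcs:

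- $e:s\to a$, of cost $3^{m+1}$;
- $e':s\to b$, of cost $3^{m+1}+1$;
- $r:a\to s$ and $\beta:b\to a$, of cost 0.

Again $0$ is the only optimal solution. Suppose that $x_e=x_r=M$, where $M$ is an integer with $1\le M\le t$, and that all other arcs are empty. Make the following searches, which use distinct cycles of negative cost.

1. Replace $e$ by the arc $s\to a$ of $T_0$. One unit moves.
2. For $i=0,\dots,m-1$ in turn, replace each arc of $T_i$ by the two-arc path in $T_{i+1}$ with the same ends. If $T_i$ carries $(y_1,y_2,y_3)$ on the sides $sa,ab,bs$, it is emptied, and $T_{i+1}$ receives $(y_2+y_3,\ y_1+y_3,\ y_1+y_2)$. The sum doubles and the differences change sign. Since $T_0$ carried $(1,0,0)$, the triangle $T_m$ ends up with $(t+1,t,t)$.
3. Replace the path $b\to s\to a$ of $T_m$ by $\beta$. This moves $t$ units.
4. Cancel the remaining unit on the arc $s\to a$ of $T_m$ against $r$.
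5. Replace $(e,\alpha)$ by $e'$, and then $(e',\beta)$ by $e$. Each search moves $M-1$ units.
6. Cancel the remaining $t-M+1$ units around $(\alpha,\beta)$.

We are back at the initial configuration with $M-1$ in place of $M$. The arc $e$ is empty in the middle of step 5, and every other arc of positive cost is empty before step 1. Apply Proposition 1 and start with $M=t$. The last assertion follows from $t/2\ge2^{m-3}$.

(b) In the coordinates $(\xi,\zeta)$, the elementary directions are

$$(0,1),\quad(-1,\theta),\quad(1,0),\quad(\theta,1).$$

Searching them in this order from $(1,0)$ gives the points $(1,0)$, $(0,\theta)$, $(0,\theta)$, $(-\theta^2,0)$. The assertion follows by homogeneity. ∎

The subspaces in (b) are well conditioned. The $2\times2$ minors of the matrix defining them have fixed signs and absolute values in $[\frac12,2]$. Hence no bound on the number of sweeps can depend only on $n$, the sign patterns of the elementary vectors, and a bound on the ratios of their nonzero entries.

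The network examples do not depend on ties. Their arcs of cost zero contain no cycle, so we can perturb the positive costs slightly to make every cycle cost nonzero before applying Proposition 1. Adding a sufficiently small multiple of $\sum_jx_j^2$ then makes $F$ strictly convex without changing any of the finitely many steps considered.

## 3. DISTANCE TO THE OPTIMAL SET

In Theorem 2, slow decrease of the distance was obtained by changing the subspace. One might expect to obtain it on a single subspace by using the full freedom of convex costs, with many corners, steep walls or very flat minima. This is impossible.

**Theorem 3.** *For every subspace $\mathcal C$ and positive integer $\omega$, there are constants $\kappa<\infty$ and $\rho\in(0,1)$ with the following property. Let $f_1,\dots,f_n$ be any closed proper convex functions for which* (P) *has an optimal solution. Let $x^0,x^1,\dots$ be generated from a feasible point by searches along elementary directions, with every elementary direction occurring among any $\omega$ consecutive searches. Then $x^k$ converges to an optimal solution $x^\infty$, and*

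$$\|x^k-x^\infty\|\ \le\ \sum_{l\ge k}\|x^{l+1}-x^l\|\ \le\ \kappa\rho^k\,d(x^0). \tag{3.1}$$

**Corollary.** *For every $\mathcal C$ there is a constant $\kappa'$ such that, whenever $X^*\ne\emptyset$ and $F$ is $\lambda$-Lipschitz on the feasible set, at most*

$$\kappa'\log\bigl(2+\lambda\,d(x^0)/\delta\bigr) \tag{3.2}$$

*sweeps bring the gap down to $\delta>0$. For the network and ordering of Theorem 1, this bound is sharp up to a constant factor, even when $\delta=\Delta(x^0)/2$.*

*Proof.* Apply (3.1) with $\omega$ equal to the number of elementary directions, and use $\Delta(x^k)\le\lambda\|x^k-x^\infty\|$. For sharpness, take $\eta=\frac12$ in Theorem 1 and use (2.1). ∎

The rest of the paper proves Theorem 3. In this section we show that a sweep always travels a distance comparable to $d(x)$. In §4 we show that it cannot keep doing so without approaching $X^*$. We may assume $\mathcal C\ne\{0\}$.

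We begin by normalizing the costs. If $x_j$ is constant on the feasible set, redefine $f_j$ to be $+\infty$ away from that constant. This does not change $F$ on $\mathcal C$. By averaging feasible points we obtain one at which every other coordinate is interior to the domain of its cost. There $\partial F\ne\emptyset$. Under this condition, [10, Proposition 3] states that each optimal $x^*$ admits a vector $v\in\partial F(x^*)\cap\mathcal C^\perp$. Put

$$\psi_j(t)=f_j(t)-f_j(x_j^*)-v_j(t-x^*_j)\ \ge 0 .$$

The zero set of $\psi_j$ is a nonempty closed interval $I_j$, with possibly infinite endpoints $a_j\le b_j$. We have

$$\Delta(x)=\sum_j\psi_j(x_j)\ \text{ on }\mathcal C,\qquad X^*=\mathcal C\cap(I_1\times\dots\times I_n). \tag{3.3}$$

Along a half-line, each term in (3.3) either tends to $+\infty$ or is eventually constant. Thus the minimum in every search is attained.

Let $N=2n$, and let $u(x)\in R^N_+$ list the numbers $(x_j-b_j)^+$ and $(a_j-x_j)^+$. These are zero when the endpoint is infinite. Then

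$$\Delta(x)=\sum_{i=1}^N g_i(u_i(x))\quad\text{on }\mathcal C, \tag{3.4}$$

where each $g_i$ is convex and nondecreasing on $[0,\infty)$.

Finally, let $\gamma\in(0,1]$ be the least nonzero value of $|z_j|/\|z\|$ over all elementary vectors $z$ and all $j$. The next proposition uses the exchange argument familiar from proximity theorems such as [5].

**Proposition 2.** *For every feasible $x$,*

$$\|u(x)\|\le d(x)\le (n/\gamma)\,\|u(x)\|. \tag{3.5}$$

*Any succession of searches that starts at $x$ and includes every elementary direction has total length at least $\gamma\, d(x)/(2n)$.*

*Proof.* The first inequality follows from (3.3). Suppose that $d(x)>0$, put $\mu=\gamma d(x)/n$, and let $y$ be a point of $X^*$ nearest to $x$.

By [9], $y-x$ is a sum of at most $n$ elementary vectors, each agreeing with it in sign on its own support. Let $z$ be the longest of them. For $j$ in the support of $z$,

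$$\mu\le|z_j|\le|y_j-x_j|.$$

For $0<\tau\le1$, the point $y-\tau z$ is feasible and nearer to $x$ than $y$ is. It is therefore not optimal. Hence for some $j$ in the support of $z$, the number $y_j$ is an endpoint of $I_j$ and $x_j$ lies beyond it. This gives $\|u(x)\|\ge\mu$ and proves (3.5).

Now let $x'$ be the point from which $z$ is searched. If $\|x'-x\|>\mu/2$, we are done. Otherwise $x'_j+z_j/2$ lies between $x'_j$ and $y_j$ for every $j$ in the support of $z$. Convexity, applied to each coordinate, gives for $0\le\tau<\tau'\le\frac12$

$$F(x'+\tau'z)-F(x'+\tau z)\ \le\ F(y)-F(y-(\tau'-\tau)z)\ <\ 0 .$$

The search therefore has length at least $\|z\|/2\ge\mu/2$. ∎

Let $Z$ be a finite set of unit vectors in $R^N$. A *descent family* is a finite set of nondegenerate directed segments in $R^N_+$, with directions in $Z$, along all of which a single function

$$G(u)=\sum_i g_i(u_i),\qquad g_i\text{ convex and nondecreasing},$$

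is finite and strictly decreasing. The segments need not form a path.

Given also a positive integer $\ell$ and a number $c>0$, call a sequence $u^0,u^1,\dots$ in $R^N_+$ *admissible* if:

(A) every finite set of its nonzero steps is a descent family;

(B) $\sum_{l=k}^{k+\ell-1}\|u^{l+1}-u^l\|\ge c\|u^k\|$ for every $k$.

In (A), the function $G$ may depend on the finite set. This is what will allow us to take limits without any compactness of the costs.

**Proposition 3.** *There are $Z,\ell,c$, depending only on $\mathcal C$ and $\omega$, such that every sequence $x^k$ in Theorem 3 yields an admissible sequence with $u^{k(N+1)}=u(x^k)$. The length of each search is at most $1/\gamma$ times the total length of the corresponding $N+1$ steps.*

*Proof.* Cut each search wherever a coordinate $x_j$ crosses $a_j$ or $b_j$. Add pieces of length zero so that there are exactly $N+1$ pieces, and apply $u(\cdot)$ to their endpoints.

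On a nondegenerate piece with direction $z$, the map $u(\cdot)$ is affine, and its velocity has entries among $0,\pm z_1,\dots,\pm z_n$. The velocity is nonzero, because (3.4) decreases strictly. This gives the finite set $Z$, property (A), and the comparison of lengths.

Put $\ell=(\omega+1)(N+1)$ and $c=\gamma^2/(2n)$. The $\ell$ steps following $u^k$ include $\omega$ whole searches, beginning at some $u^{k'}$. By Proposition 2, these contribute length at least $c\|u^{k'}\|$. The preceding steps contribute at least $\|u^k-u^{k'}\|$. Since $c\le1$, property (B) follows. ∎

## 4. RECURRENCE AND UNIFORM CONVERGENCE

Strict descent is usually lost in a limit. It is preserved here, because the directions come from a finite set and convexity in one variable is a matter of order alone.

**Proposition 4.** *A finite set of nondegenerate segments that is a limit, segment by segment, of descent families is itself a descent family. The functions $g_i$ for any descent family can be taken finite and piecewise linear.*

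*Proof.* Choose $\delta>0$ so that any two unequal values of the same coordinate, among the terminal points of the limiting segments, differ by more than $2\delta$.

Take an approximating family so close that each segment has exactly the direction of its limit, and has a relative interior point $\hat u$ within $\delta$ of the limit's terminal point $\bar u$. Let $G=\sum g_i$ belong to this approximating family. For a segment with direction $z$, choose $w_i\in\partial g_i(\hat u_i)$ for each $i$ with $z_i\ne0$. This is possible because $\hat u_i$ is then interior to the domain of $g_i$. We have $w_i\ge0$, and strict descent gives

$$\sum_{z_i\ne0} w_iz_i<0. \tag{4.1}$$

Fix $i$, and consider the pairs $(\bar u_i,w_i)$ supplied by the various segments. If one $\bar u_i$ is smaller than another, the same holds for the corresponding $\hat u_i$, and so its $w_i$ is no larger. The pairs thus form a finite monotone relation. There is consequently a finite, piecewise linear, nondecreasing convex function $\bar g_i$ with $w_i\in\partial\bar g_i(\bar u_i)$ for all of them.

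By (4.1), the function $\sum\bar g_i$ has negative left derivative at the end of each limiting segment. By convexity, it decreases strictly along the whole segment. The second assertion follows by regarding a descent family as a limit of copies of itself. ∎

Admissibility is therefore preserved by termwise limits, as well as by shifts and by multiplication by positive scalars. Also, each nonzero step of an admissible sequence reduces some coordinate, and that coordinate stays nonnegative. Hence there is $L>1$, depending only on $Z$, such that

$$\|u^{k+1}-u^k\|\le L\|u^k\|,\qquad \|u^{k+1}\|\le L\|u^k\|. \tag{4.2}$$

We need two standard facts about the shift on two-sided sequences, with the topology of termwise convergence [4, Chapter 1]. First, every nonempty compact invariant set contains a minimal such set. Second, in a minimal set each orbit visits each nonempty relatively open subset with bounded gaps, in both directions of time.

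**Proposition 5.** *Let $\Omega$ be a minimal compact shift-invariant set of two-sided sequences in $R^N_+$. Suppose that every finite set of nonzero steps taken from members of $\Omega$ is a descent family. Then the members of $\Omega$ are constant.*

*Proof.* Suppose that $u\in\Omega$ is not constant. Its shifts are dense in $\Omega$.

*Division into intervals.* Consider a nonconstant coordinate $i$, and its range $[\inf_k u_i^k,\ \sup_k u^k_i]$. Call a number *crossed* if it lies strictly between $u^k_i$ and $u^{k+1}_i$ for some $k$.

Only finitely many numbers in the range are not crossed. Indeed, let $m$ be its midpoint. There is $M$ such that, within $M$ steps of any time $k$, the coordinate takes values on both sides of $m$. The interval between $m$ and $u^k_i$ therefore contains at most $M+1$ uncrossed numbers, and this bound is independent of $k$.

The uncrossed numbers divide the range into finitely many closed intervals $J=[a_J,b_J]$, all of whose interior points are crossed. Do this for every nonconstant coordinate. For an interval $J$ belonging to coordinate $i$, let $\pi_J(y)$ be the point of $J$ nearest to $y_i$.

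In each nonconstant coordinate, a step of $u$ stays within a single interval. By density, so does a step of any member of $\Omega$. Thus $\pi=(\pi_J)$ is affine along all these steps. On the product of the ranges, any separable function can be written as

$$G(y)=\text{const}+\sum_J g_J(\pi_J(y)), \tag{4.3}$$

where $g_J$ is the restriction of the appropriate $g_i$ to $J$.

Let $S$ be the span of the increments of $\pi$ along the steps of $u$. By density, $S$ also contains the increments along all steps of members of $\Omega$.

*Steps that reach the endpoints.* By compactness, some member of $\Omega$ has $\pi_J=b_J$ at time zero. By minimality, that member has $\pi_J<b_J$ at an earlier time. It therefore has a step along which $\pi_J$ increases strictly and ends at $b_J$. Likewise, some step decreases $\pi_J$ strictly and ends at $a_J$. Fix two such steps for every $J$, and call them the *landing steps*.

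*Normalization.* For $\nu=1,2,\dots$, choose a piecewise linear separable convex function $G^\nu$ that decreases strictly along all landing steps, and along all nonzero steps of $u$ between times $-\nu$ and $\nu$. Write it in the form (4.3), and put

$$[G^\nu]=\min_{\sigma\in S^\perp}\ \max_J\ \operatorname{Lip}_J\bigl(t\mapsto g^\nu_J(t)-\sigma_Jt\bigr),$$

where $\operatorname{Lip}_J$ denotes the Lipschitz constant on $J$. This number is positive, since otherwise $G^\nu$ would be constant along the landing steps.

Subtracting $\sigma\cdot\pi$, with $\sigma\in S^\perp$, does not affect descent along any of our steps. After such a subtraction and a rescaling, we may assume that

$$[G^\nu]=1,\qquad \operatorname{Lip}_J(g_J^\nu)\le1,\qquad g^\nu_J(a_J)=0. \tag{4.4}$$

The $g_J^\nu$ remain convex. We no longer need them to be nondecreasing.

*Passage to the limit.* Along a subsequence, each $g^\nu_J$ converges uniformly to a continuous convex function $g_J$. Their sum $G=\sum_J g_J\circ\pi_J$ is nonincreasing along every step of $u$. Since $u$ returns arbitrarily close to each of its points at arbitrarily late times, $G$ is constant along every step.

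A sum of convex functions can be constant on a segment only if each of them is affine there. Every interior point of $J$ is crossed, so $g_J$ is affine on all of $J$. Its slope $\sigma_J$ defines a vector $\sigma$, and $\sigma\in S^\perp$ because $G$ is constant along the steps of $u$.

The convex functions

$$h_J^\nu(t)=g^\nu_J(t)-\sigma_J(t-a_J)$$

thus tend uniformly to zero, and their sum still decreases along every landing step. Consider the step that lands at $b_J$, parametrized by $[0,1]$. The left derivative of the sum at parameter 1 is nonpositive. By convexity, the contribution of each term is at least its increment over the step, and that increment tends to zero. Since $\pi_J$ increases by a fixed positive amount, the left slope of $h_J^\nu$ at $b_J$ is at most $o(1)$.

The other landing step shows in the same way that the right slope at $a_J$ is at least $-o(1)$. All slopes of $h^\nu_J$ lie between these two. Hence $\operatorname{Lip}_J(h^\nu_J)\to0$ for every $J$, and so $[G^\nu]\to0$. This contradicts (4.4). ∎

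**Proposition 6.** *For given $Z,\ell,c$, there is $M$ such that every admissible sequence satisfies $\|u^k\|\le\frac12\|u^0\|$ for some $k$ with $1\le k\le M$.*

*Proof.* Suppose not. For each $M$ take a counterexample, scaled so that $\|u^0\|=1$. By (4.2), a subsequence converges termwise. Its limit is admissible and satisfies $\inf_k\|u^k\|>0$.

Among all admissible sequences with this last property, choose $u$ with the fewest *active* coordinates, meaning those that are not identically zero. We show that $u$ is bounded.

First, at least one active coordinate is bounded. Otherwise there is $K$ such that every active coordinate exceeds $N\|u^0\|$ at some time up to $K$. Take a finite $G$ for the first $K$ steps, normalized so that all $g_i(0)=0$. Choose an active $i$ maximizing $g_i(u^0_i)$, and a time $k\le K$ with $u_i^k>N\|u^0\|$. Then

$$G(u^k)\ \ge\ g_i(Nu^0_i)\ \ge\ Ng_i(u_i^0)\ \ge\ G(u^0).$$

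This contradicts strict descent, since $u^k\ne u^0$.

Now suppose that $u$ is unbounded. For a large integer $\nu$, choose $l$ with $\|u^l\|>\nu L^\nu$, and let $k$ be the last time before $l$ at which $\|u^k\|\le\nu$. By (4.2), $l-k>\nu$. The admissible sequence

$$u^{k+1}/\nu,\quad u^{k+2}/\nu,\quad\dots$$

therefore has its first $\nu$ terms of norm greater than 1, and its first term has norm at most $L$. As $\nu\to\infty$, a subsequence converges termwise to an admissible sequence with all norms at least 1. In this limit the bounded active coordinate vanishes identically, and no new coordinate has become active. This contradicts the choice of $u$.

Thus $u$ is bounded. The two-sided termwise limits of its shifts, as the shift tends to infinity, form a nonempty compact invariant set. Let $\Omega$ be a minimal subset. Every step of a member of $\Omega$ is a limit of steps of $u$, so by Proposition 4 the hypothesis of Proposition 5 holds. The members of $\Omega$ are therefore constant. But they satisfy (B) and are bounded away from zero, which is impossible. ∎

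*Proof of Theorem 3.* Take the admissible sequence given by Proposition 3. Apply Proposition 6 repeatedly to its shifts, and use (4.2) between successive halvings. This gives

$$\|u^k\|\le L^M\,2^{-\lfloor k/M\rfloor}\,\|u^0\|,$$

where $\|u^0\|\le d(x^0)$. By (4.2), the step lengths obey the same bound with an extra factor $L$. Summing, and using the comparison of lengths in Proposition 3, we obtain the second inequality in (3.1), with constants depending only on $\mathcal C$ and $\omega$. Hence $x^k$ converges, and the first inequality follows. By (3.5), $d(x^k)\to0$, so the limit belongs to the closed set $X^*$. ∎

Neither the completeness of the list of directions nor the rule for ties can simply be omitted. If an elementary vector $z$ is never searched, fix the variables outside its support at zero and give the others the cost $x_j^2$. No search then moves from the nonoptimal point $z$. If a search may end at any minimizer, the path in Theorem 2(b) is still allowed at $\theta=1$, where it cycles forever.

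Theorem 3 applies to $\mathcal C_1$ as it does to every subspace, while Theorem 2(b) shows that no common constants serve for $\mathcal C_\theta$ as $\theta\uparrow1$. The constants therefore cannot be chosen to vary continuously with the subspace. Our proof gives no explicit values for them, and we do not know whether a single exponential in $n$, as in Theorem 2(a), bounds the number of sweeps needed to halve the distance in every network. The examples of §2 use specially chosen orders. They leave open whether every subspace has some fixed schedule of searches that lowers the objective gap at a rate independent of the costs.

## REFERENCES

1. D. Avis and O. Friedmann, An exponential lower bound for Cunningham's rule, *Math. Programming* 161 (2017), 271–305.
2. S. Backman and T. Huynh, Transfinite Ford–Fulkerson on a finite network, *Computability* 7 (2018), 341–347.
3. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Programming* 195 (2022), 553–603.
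4. H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, 1981.
5. D. S. Hochbaum and J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM* 37 (1990), 843–862.
6. A. V. Karzanov and S. T. McCormick, Polynomial methods for separable convex optimization in unimodular linear spaces with applications, *SIAM J. Computing* 26 (1997), 1245–1275.
7. Z.-Q. Luo and P. Tseng, On the convergence of the coordinate descent method for convex differentiable minimization, *J. Optim. Theory Appl.* 72 (1992), 7–35.
8. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970 (§§22–24, for background on elementary vectors and one-dimensional subgradients).
9. R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and its Applications*, University of North Carolina Press, 1969, 104–127.
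10. R. T. Rockafellar, Monotropic programming: descent algorithms and duality, in *Nonlinear Programming 4*, Academic Press, 1981, 327–366.
11. R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, *Math. Programming* 185 (2021), 487–520.
12. P. Tseng and D. P. Bertsekas, Relaxation methods for problems with strictly convex separable costs and linear constraints, *Math. Programming* 38 (1987), 303–321.
13. U. Zwick, The smallest networks on which the Ford–Fulkerson maximum flow procedure may fail to terminate, *Theoret. Comput. Sci.* 148 (1995), 165–170.
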